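# Ranks of combinatorial cost tensors: Lower bounds, shorter models, and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of an integer quadratic program in $N$ variables is a tensor of order $N$. Sidiropoulos, Karakasis, and Konar minimize it through a polyadic model with $N(N-1)/2$ terms. We ask how many terms are really needed. We show that $N^2/3+N+2$ always suffice, and that almost every instance requires at least $N(N-1)/6$, even though its border rank is at most $N+2$. The lower bound comes from a new inequality for spans of rank-one tensors. It implies that, in an exact model of a cost of degree $D$, each term accounts on average for at most $D+1$ independent top-degree coefficients, however many parameters it has. The constant $D+1$ is optimal within a factor of two for every $D$, and asymptotically optimal as $D$ grows. We also determine the generic ranks of integer least squares and sign retrieval up to constant factors. Finally, we prove that the one-term-per-equation model of a system of parity equations is exactly minimal whenever the equations have equal weight and any two share fewer than half of their variables.

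## I. Introduction

A function of $N$ discrete variables is a tensor of order $N$, and its rank is the least number of separable functions that add up to it. Sidiropoulos, Karakasis, and Konar [1] developed algorithms that minimize a tensor directly from such a decomposition, at a cost per iteration proportional to the number of terms. They also wrote down decompositions for integer quadratic programming, integer least squares, sign retrieval, and parity equations, using essentially one term per monomial.

Are these decompositions anywhere near minimal? There are good reasons to doubt it. A separable function of $N$ binary variables has $N+1$ parameters, whereas a monomial has one. Counting parameters therefore suggests that about $N/2$ terms should be enough for a quadratic. Moreover, as we will see, $N+2$ terms approximate any quadratic to any accuracy. Nevertheless, it turns out that exact models need quadratically many terms.

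### A. Prior work

For unstructured binary tensors, counting parameters gives the right answer: the generic complex rank is $\lceil 2^N/(N+1)\rceil$ [2]. For a generic cost of degree $D$, the same count gives the lower bound $\binom ND/(N+1)$. This is a factor of about $N$ below the monomial model.

Special low-degree costs have been studied in quantum information. The sum of all variables is the W state, of rank $N$. The elementary symmetric polynomial of degree $D\le N/2$ is a Dicke state, of rank $N-D+1$ [3, Thm. 3]. A product of $D$ linear forms in disjoint sets of variables has rank at most $2^{D-1}N$ [4]. For fixed $D$, all these ranks are linear in $N$.

The usual general-purpose bounds are also linear for quadratics. Every matrix unfolding of a quadratic or cubic cost has rank at most $N+2$. Kruskal-type bounds, including those of Lovitz and Petrov [5], are limited by the sum of the mode dimensions. We know of no earlier superlinear lower bound for quadratic costs.

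We borrow several classical ideas. Our averaging over subsets is modeled on Lubell's proof of Sperner's theorem [6]. Differentiating a decomposition with respect to its parameters is the idea behind Terracini's lemma, and algebraic independence is a standard tool in algebraic complexity [7, Ch. 5]. Partial derivatives were used for lower bounds by Nisan and Wigderson [8], who also record the interpolation trick of Ben-Or that we use in Section IV.

### B. Contributions

- We bound the number of independent leading forms of a given degree in the span of a family of rank-one tensors. A term that involves $s$ variables counts with weight only $1/(s+1)$.
- We deduce that a generic cost of degree $D$ has rank at least $\binom ND/(D+1)$. This improves the parameter count by a factor of $(N+1)/(D+1)$.
- We construct models that match this bound within a factor of $2+o(1)$. The factor improves to $1+O(D^{-1/2})$ for large $D$. For quadratics, the models save asymptotically one third of the terms used in [1].
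- We determine the generic ranks of the three quadratic problems of [1] up to constant factors, and the exact rank of parity systems with small overlaps.

## II. Preliminaries

Let $x_n$ range over a finite set of at least two real numbers, for each $n\in[N]:=\{1,\dots,N\}$. The rank of a function $f$ on this grid is the least $R$ such that
$$f(x)=\sum_{r=1}^R\prod_{n=1}^N a_{rn}(x_n).$$
Its *border rank* is the least $R$ such that $f$ is a limit of functions of rank at most $R$. Our lower bounds allow complex factors, and our constructions use real ones.

A *cost of degree $D$* is a real polynomial of total degree at most $D$, where $D\ge1$. Write $x_E=\prod_{n\in E}x_n$. The coefficients of the monomials $x_E$ with $|E|=D$ are the *couplings* of the cost.

A *product with support $S$* is a polynomial $\prod_{n\in S}(1+b_nx_n)$ with all $b_n\in\mathbb C\setminus\{0\}$. If a cost $f$ of degree $D$ has rank $R$, then there is a multilinear polynomial $F$ of degree at most $D$, with the same couplings as $f$, such that
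$$F=\sum_{r=1}^R c_rP_r,\qquad P_r=\prod_{n\in S_r}(1+b_{rn}x_n),\qquad b_{rn}\neq0. \tag{1}$$

To see this, restrict each variable to two of its values. Functions on the smaller grid correspond bijectively to multilinear polynomials, and each $a_{rn}$ becomes affine. Monomials that are not square-free reduce to polynomials of lower degree, so the couplings are unchanged. Now translate the variables so that no nonzero affine factor vanishes at the origin, and collect the constant terms in $c_r$. Translation also leaves the couplings unchanged.

For a complex vector space $L$ of multilinear polynomials, let $L_k$ be the subspace of those of degree at most $k$, with $L_{-1}=\{0\}$. Define
$$\gamma_k(L):=\dim L_k-\dim L_{k-1}.$$
This is the dimension of the space of degree-$k$ parts of members of $L_k$. For $B\subseteq[N]$, we write $P|_B$ for the result of setting $x_n=0$ for all $n\in B$, and $L|_B$ for the image of $L$ under this substitution.

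All expectations refer to the following random set $B$. Its size is uniform on $\{0,\dots,N\}$, and given its size it is uniform among the subsets of $[N]$. Equivalently, order $[N]\cup\{*\}$ at random and take the elements that come after $*$. The second description shows that
$$|E\setminus B|\ \text{ is uniform on }\{0,\dots,|E|\}\quad\text{for every fixed }E\subseteq[N]. \tag{2}$$

## III. Theory

A product with large support contains many monomials of high degree. These must all cancel if the product is to help represent a polynomial of low degree. The following result measures the price of this cancellation, for any pattern of supports.

**Theorem 1.** *Let $L$ be the span of products $P_1,\dots,P_R$ with supports $S_1,\dots,S_R$. For every $k\ge0$,*
$$\frac{\gamma_k(L)}{k+1}\ \le\ \mathbb E\,\gamma_k(L|_B)\ \le\ \sum_{r=1}^R\frac1{|S_r|+1}. \tag{3}$$

*Proof.* Let $\gamma=\gamma_k(L)$. By Gaussian elimination, there are $p_1,\dots,p_\gamma\in L_k$ and $k$-sets $E_1,\dots,E_\gamma$ such that the coefficient of $x_{E_l}$ in $p_i$ is $\delta_{il}$. The polynomials $p_i|_B$ with $E_i\cap B=\emptyset$ have linearly independent degree-$k$ parts. By (2), each $E_i$ avoids $B$ with probability $1/(k+1)$. This proves the first inequality.

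For the second, we compare two ways of removing a variable: discarding the products that involve it, and setting it to zero. For disjoint $A,B\subseteq[N]$, put
$$L(A,B):=\operatorname{span}\{P_r|_B:\ S_r\cap A=\emptyset\},$$
$$g(A,B):=\gamma_k(L(A,B)),\qquad h(A,B):=\dim L(A,B)-\dim L(A,B)_{k-1}.$$
We claim that, for every $j\notin A\cup B$,
$$g(A,B)-g(A\cup\{j\},B)\ \le\ h(A,B)-h(A,B\cup\{j\}). \tag{4}$$

Let $X=L(A,B)$, $Y=L(A\cup\{j\},B)$, and $Z=L(A,B\cup\{j\})$. The generators of $X$ that do not involve $x_j$ span $Y$. Each remaining generator has the form $(1+b_{rj}x_j)P'_r$, where $b_{rj}\ne0$ and $P'_r$ does not involve $x_j$. The space $Z$ is spanned by $Y$ and these $P'_r$.

The derivative $\partial/\partial x_j$ annihilates $Y$ and sends $(1+b_{rj}x_j)P'_r$ to $b_{rj}P'_r$. It therefore induces a surjection $X/Y\to Z/Y$, whose kernel has dimension $\dim X-\dim Z$. Since differentiation lowers degree, this map sends $(X_k+Y)/Y\cong X_k/Y_k$ into $(Z_{k-1}+Y)/Y\cong Z_{k-1}/Y_{k-1}$. Hence
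$$\dim X_k-\dim Y_k\ \le\ (\dim X-\dim Z)+(\dim Z_{k-1}-\dim Y_{k-1}).$$
Adding $\dim Y_{k-1}-\dim X_{k-1}$ to both sides gives (4).

Next, let $g_{a,b}$ and $h_{a,b}$ be the averages of $g$ and $h$ over all disjoint pairs with $|A|=a$ and $|B|=b$. Averaging (4) over $A$, $B$, and $j$ yields
$$g_{a,b}-g_{a+1,b}\ \le\ h_{a,b}-h_{a,b+1},\qquad a+b\le N-1.$$
Sum over all such $(a,b)$. The left side telescopes in $a$ and the right side telescopes in $b$, so
$$\sum_{b=0}^N\,(g_{0,b}-g_{N-b,b})\ \le\ \sum_{a=0}^N\,(h_{a,0}-h_{a,N-a}).$$
When $A\cup B=[N]$, the space $L(A,B)$ contains only constants, and then $g(A,B)=h(A,B)$. The subtracted terms on the two sides therefore have the same sum, and we obtain
$$\mathbb E\,\gamma_k(L|_B)=\frac1{N+1}\sum_{b=0}^Ng_{0,b}\ \le\ \frac1{N+1}\sum_{a=0}^Nh_{a,0}.$$
The right side is the mean of $h(A,\emptyset)$ for a random set $A$ with the same distribution as $B$. Now $h(A,\emptyset)$ is at most the number of $r$ with $S_r\cap A=\emptyset$. By (2), the mean of this number is $\sum_r1/(|S_r|+1)$. $\square$

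A term with support of size $s$ has $s+1$ parameters, and varying one of them produces another term with the same support. In (3), these $s+1$ directions have total weight one, regardless of $s$. This leads to our main lower bound.

**Theorem 2.** *If $\tau$ of the couplings of a cost $f$ of degree $D$ are algebraically independent over $\mathbb Q$, then*
$$\operatorname{rank}f\ \ge\ \frac{\tau}{D+1}.$$
*In particular, if the couplings have a joint probability density, then $\operatorname{rank}f\ge\binom ND/(D+1)$ with probability one.*

*Proof.* Take (1) with $R=\operatorname{rank}f$. Let $q_1,\dots,q_\tau$ be the independent couplings, and let $x_{E_1},\dots,x_{E_\tau}$ be their monomials. The field $\mathbb F$ generated over $\mathbb Q$ by all the $c_r$ and $b_{rn}$ contains the $q_i$. Extend the $q_i$ to a transcendence basis of $\mathbb F$. In characteristic zero, derivations extend to algebraic extensions [9, Ch. VIII, §5]. Hence there are derivations $d_1,\dots,d_\tau$ of $\mathbb F$ with $d_iq_l=\delta_{il}$.

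Apply $d_i$ to the coefficients of $F$. Zero coefficients stay zero, so $d_iF$ has degree at most $D$. Its coefficient of $x_{E_l}$ is $\delta_{il}$. Thus $d_1F,\dots,d_\tau F$ have linearly independent degree-$D$ parts.

For $n\in S_r$, let $P_{r,n}$ be $P_r$ with $b_{rn}$ replaced by $2b_{rn}$. This is again a product with support $S_r$, and
$$P_{r,n}-P_r=b_{rn}x_n\prod_{m\in S_r\setminus\{n\}}(1+b_{rm}x_m).$$
The product rule now gives
$$d_iF=\sum_{r=1}^R(d_ic_r)P_r+\sum_{r=1}^R\sum_{n\in S_r}c_r\frac{d_ib_{rn}}{b_{rn}}\,(P_{r,n}-P_r).$$
So every $d_iF$ lies in the span $L$ of all the $P_r$ and $P_{r,n}$. For each $r$ we have listed $|S_r|+1$ products with support $S_r$. By Theorem 1,
$$\frac{\tau}{D+1}\le\frac{\gamma_D(L)}{D+1}\le\sum_{r=1}^R\frac{|S_r|+1}{|S_r|+1}=R.$$

Finally, there are countably many nonzero rational polynomials, and each vanishes on a null set. Random variables with a joint density are therefore algebraically independent with probability one. $\square$

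Theorem 2 says nothing about a particular cost with integer couplings. However, when the monomials have small overlaps, Theorem 1 gives the exact rank with no genericity assumption.

**Theorem 3.** *Let $E_1,\dots,E_M\subseteq[N]$ have size $D$, with $|E_m\cap E_l|<D/2$ for all $m\ne l$. For any nonzero real $w_1,\dots,w_M$,*
$$\operatorname{rank}\sum_{m=1}^Mw_mx_{E_m}=M.$$
*The rank remains at least $M$ after adding any polynomial of degree less than $D$.*

*Proof.* The upper bound is immediate. For the lower bound, take (1) and set $k=\lfloor(D-1)/2\rfloor$.

Fix $j\in[N]$. Let $L^{(j)}$ be the span of the products $P_r/(1+b_{rj}x_j)$ over those $r$ with $j\in S_r$. These products have supports of size $|S_r|-1$, and $\partial_jF\in L^{(j)}$. Write $\partial_U$ for the mixed derivative in the variables of $U$. If $U\subseteq B$ and $P$ is a product, then $(\partial_UP)|_B$ is a scalar multiple of $P|_B$. Consequently,
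$$(\partial_U\partial_jF)|_B\in L^{(j)}|_B\qquad\text{for all }U\subseteq B. \tag{5}$$

Call $m$ *good* if $j\in E_m$ and $V_m:=(E_m\setminus\{j\})\setminus B$ has exactly $k$ elements. For a good $m$, take $U=(E_m\setminus\{j\})\cap B$. The set $U\cup\{j\}$ has $D-k>D/2$ elements, so $E_m$ is the only one of our sets that contains it. The polynomial in (5) therefore has degree $k$ and leading form $w_mx_{V_m}$.

The set $V_m\cup\{j\}$ has $k+1\ge D/2$ elements, so distinct good indices have distinct sets $V_m$. It follows that $\gamma_k(L^{(j)}|_B)$ is at least the number of good indices. By (2), each $m$ with $j\in E_m$ is good with probability $1/D$. The second inequality in (3) gives
$$\frac{|\{m:\ j\in E_m\}|}{D}\ \le\sum_{r:\ j\in S_r}\frac1{|S_r|}.$$
Summing over $j$, the left side becomes $M$ and the right side is at most $R$. $\square$

**Remark 1.** For $D=1$, Theorem 3 recovers the rank of the W state. For $D=2$, the strict inequality on overlaps is needed: the sum of all $\binom N2$ quadratic monomials has rank only $N-1$ for $N\ge4$ [3].

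## IV. Methods

We now construct short models. The first construction uses two terms to produce three couplings.

**Proposition 1.** *Every quadratic cost in $N\ge3$ variables has rank at most $N^2/3+N+2$.*

*Proof.* For any real $a,b,c$,
$$(x+c)(y+b)(z+a)-xyz=a\,xy+b\,xz+c\,yz+\text{an affine function}.$$
Fort and Hedlund [10] showed that the pairs of $[N]$ can be covered by $\lceil\frac N3\lceil\frac{N-1}2\rceil\rceil\le N^2/6+1$ triples. Assign each coupling to one triple that contains its pair, and apply the identity on every triple, with coefficient zero for the pairs not assigned to it. What remains of the cost is a sum of $N$ univariate functions, each of rank at most one. $\square$

In higher degree, one pair of terms can cancel the unwanted leading monomials of many others. This brings the upper bound arbitrarily close to that of Theorem 2.

**Theorem 4.** *For each $D\ge2$ there is a constant $\kappa_D\le2$, with $\kappa_D=1+O(D^{-1/2})$, such that every cost of degree $D$ has rank at most*
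$$(\kappa_D+o(1))\,\frac1{D+1}\binom ND\qquad\text{as }N\to\infty.$$

*Proof.* We use two building blocks. For a set $W$ of size $D+1$, the two-term expression
$$\prod_{n\in W}(x_n+a_n)-x_W$$
has degree at most $D$, and its coefficient of $x_{W\setminus\{n\}}$ is $a_n$. It realizes $D+1$ arbitrary couplings.

For a set $W$ of size $D+2$ and a subset $T$ of size $t=\lceil\sqrt D\rceil$, consider the $(t+2)$-term expression
$$\sum_{i\in T}\ \prod_{n\in W\setminus\{i\}}(x_n+a_{in})\ +\ x_W\ -\ x_{W\setminus T}\prod_{i\in T}(x_i+1).$$
The monomials of degrees $D+2$ and $D+1$ cancel. The coefficient of $x_{W\setminus\{i,n\}}$ is $a_{in}$ if $i\in T$ and $n\notin T$. It is $a_{in}+a_{ni}-1$ if both lie in $T$, and zero if neither does. This block realizes $t(2D+3-t)/2$ arbitrary couplings.

Let $\mathcal F$ be the family of $D$-sets realized by one of the blocks. We use the Frankl–Rödl–Pippenger covering theorem [11, Sec. 4.7]: for fixed $e$, an $e$-uniform, $\Delta$-regular hypergraph on $\nu$ vertices, in which any two vertices lie in $o(\Delta)$ common edges, has a cover by $(1+o(1))\nu/e$ edges.

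Take the $D$-subsets of $[N]$ as vertices and the copies of $\mathcal F$ as edges. This hypergraph is regular of degree $\Theta(N^{|W|-D})$, and any two vertices lie in $O(N^{|W|-D-1})$ common edges. So $(1+o(1))\binom ND/|\mathcal F|$ blocks cover all $D$-sets. Assign each coupling to one block that covers it. The remaining monomials have lower degree or are not square-free. There are $O(N^{D-1})$ of them, and each needs one term. Choosing the better block gives
$$\kappa_D=\min\left\{2,\ \frac{1+2/t}{1-(t-1)/(2D+2)}\right\},$$
which has the stated properties. $\square$

When the couplings come from a matrix of low rank, interpolation does better.

**Proposition 2.** *Suppose that the couplings of a quadratic cost are the off-diagonal entries of a real symmetric matrix of rank at most $\rho$. Then the cost has rank at most $\rho(N+1)+N$ and border rank at most $\rho+2$. In particular, every quadratic cost has border rank at most $N+2$.*

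*Proof.* Up to a sum of univariate functions, the cost is a signed sum of $\rho$ forms $\sum_{i<j}h_ih_jx_ix_j$. Each form is the coefficient of $\varepsilon^2$ in $\prod_n(1+\varepsilon h_nx_n)$. By interpolation, it is a linear combination of this product's values at $N+1$ distinct values of $\varepsilon$. This proves the rank bound.

The same form is the limit, as $\varepsilon\to0$, of
$$\varepsilon^{-2}\Big(\prod_n(1+\varepsilon h_nx_n)-1-\varepsilon\sum_nh_nx_n\Big).$$
Thus the cost is a limit of functions consisting of $\rho$ rank-one terms and a sum $\sum_n\phi_n(x_n)$. Such a sum has border rank at most two, since it is the limit of $\eta^{-1}\big(\prod_n(1+\eta\phi_n(x_n))-1\big)$ as $\eta\to0$. $\square$

### A. Complexity

With $I$ values per variable and densely stored factors, an iteration of the algorithms in [1] takes order $NIR$ operations. By Theorem 2, no exact model of a generic quadratic brings this below order $N^3I$.

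One can get around the cubic cost by exploiting the small supports of the terms, or by giving up exactness. Proposition 2 allows $R=N+2$ with arbitrarily small error. Once the error is below half the gap between the two smallest distinct cost values, every minimizer of the model minimizes the original cost. The price is that the model's terms are large and nearly cancel.

## V. How compact are the closed-form models?

We now return to the problems of [1], using its notation for their dimensions.

### A. Integer quadratic programming

The couplings of $\mathbf x^T\mathbf Q\mathbf x$ are $Q_{ij}+Q_{ji}$. Theorem 2 and Proposition 1 give the following.

**Corollary 1.** *If $N\ge3$ and the couplings have a joint density, then with probability one*
$$\frac{N(N-1)}6\ \le\ \operatorname{rank}(\mathbf x^T\mathbf Q\mathbf x)\ \le\ \frac{N^2}3+N+2.$$

So for large $N$ the monomial model of a generic instance is not minimal, but it is within a factor of $3+o(1)$ of minimal.

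**Remark 2.** Unweighted instances have smaller rank. The edges of any graph on $N$ vertices can be partitioned into complete bipartite graphs with $O(N^2/\log N)$ vertices in total [12]. Applying Proposition 2 with $\rho=2$ to each of them shows that every unweighted Max-Cut cost has rank $O(N^2/\log N)$.

### B. Integer least squares

**Corollary 2.** *Let $N\ge3$, let $\mathbf H\in\mathbb R^{M\times N}$ have a density, and put $m=\min(M,N)$. With probability one, for every $\mathbf b$,*
$$\frac{m(2N-m-1)}6\ \le\ \operatorname{rank}\|\mathbf H\mathbf x-\mathbf b\|_2^2\ \le\ m(N+1)+N.$$
*The rank is therefore $\Theta(N\min(M,N))$.*

*Proof.* The couplings are $2(\mathbf H^T\mathbf H)_{ij}$, so Proposition 2 gives the upper bound.

For the lower bound, consider the $m(2N-m-1)/2$ couplings with $i\le m$ and $i<j$. If $\mathbf H$ has ones on its diagonal and zeros below it, then
$$(\mathbf H^T\mathbf H)_{ij}=H_{ij}+\sum_{l<i}H_{li}H_{lj}.$$
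Choosing the rows in order, we can give these couplings arbitrary real values. They are thus algebraically independent as rational polynomials in $\mathbf H$. Their values at a random $\mathbf H$ are then algebraically independent with probability one, and Theorem 2 applies. $\square$

### C. Sign retrieval

Here $\mathbf A\in\mathbb R^{M\times N}$ with $M>N$, and $\boldsymbol\Pi=\mathbf A(\mathbf A^T\mathbf A)^{-1}\mathbf A^T$. With $\mathbf D(\mathbf y)$ denoting the diagonal matrix of measurements, the cost is
$$f(\mathbf s)=\mathbf s^T\mathbf D(\mathbf y)(\mathbf I-\boldsymbol\Pi)\mathbf D(\mathbf y)\mathbf s,\qquad\mathbf s\in\{\pm1\}^M.$$
The model in [1] has $M(M-1)/2$ terms. When $M\gg N$, this exceeds the rank by a factor of order $M/N$.

**Corollary 3.** *If $(\mathbf A,\mathbf y)$ has a joint density, as it does in the Gaussian experiments of [1], then with probability one*
$$\frac{N(M-N)}3\ \le\ \operatorname{rank}f\ \le\ \min(N,M-N)(M+1)+M.$$
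*The rank is therefore $\Theta(N(M-N))$.*

*Proof.* The matrices $\mathbf I-\boldsymbol\Pi$ and $-\boldsymbol\Pi$ agree off the diagonal and have ranks $M-N$ and $N$. Proposition 2 gives the upper bound.

With probability one, the entries of $(\mathbf A,\mathbf y)$ are algebraically independent. Let $\mathbb K$ be the field generated over $\mathbb Q(\mathbf y)$ by the couplings $-2y_iy_j\Pi_{ij}$. It contains the off-diagonal entries of $\boldsymbol\Pi$. The diagonal entries are algebraic over $\mathbb K$, because $\Pi_{ii}=\Pi_{ii}^2+\sum_{j\ne i}\Pi_{ij}^2$.

Split $\mathbf A$ into its first $N$ rows $\mathbf A_1$ and its remaining rows $\mathbf A_2$, and partition $\boldsymbol\Pi$ into blocks accordingly. Then
$$\boldsymbol\Pi_{21}\boldsymbol\Pi_{11}^{-1}=\mathbf A_2\mathbf A_1^{-1}.$$
The $N(M-N)$ entries of this matrix are algebraic over $\mathbb K$. They are also algebraically independent over $\mathbb Q(\mathbf y)$, since together with the $N^2$ entries of $\mathbf A_1$ they generate all $MN$ entries of $\mathbf A$. Hence at least $N(M-N)$ couplings are algebraically independent over $\mathbb Q(\mathbf y)$, and so over $\mathbb Q$. Theorem 2 applies. $\square$

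### D. Parity equations over GF(2)

The least inconsistent solution of $\mathbf G\mathbf x=\mathbf y$ is sought in [1] by minimizing
$$-\sum_{m=1}^M(-1)^{\mathbf G(m,:)\mathbf x+\mathbf y(m)}. \tag{6}$$
In the variables $s_n=(-1)^{x_n}$, each equation contributes one signed monomial. Theorem 3 therefore gives an exact answer.

**Corollary 4.** *Suppose that every row of $\mathbf G$ has weight $D$, and that any two rows overlap in fewer than $D/2$ positions. Then (6) has rank exactly $M$ for every $\mathbf y$. For $D\ge3$, the overlap condition holds whenever the Tanner graph has no 4-cycles.*

The decoding cost in [1] has one additional rank-one term. Under the same hypothesis on the parity check matrix, its rank lies between $M-1$ and $M+1$.

The number of equations in Corollary 4 can be much larger than the number of variables. Index the variables by the $N=2^k-1$ nonzero vectors of $\mathrm{GF}(2)^k$, and take the equation $x_u+x_v+x_{u+v}=0$ for each triple $\{u,v,u+v\}$. Any two triples share at most one point, so the cost has rank exactly $N(N-1)/6$.

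On the other hand, orthogonality of characters shows that this cost equals
$$-\frac1{6(N+1)}\sum_{z\in\mathrm{GF}(2)^k}\Big(\sum_{u\ne0}(-1)^{z\cdot u}s_u\Big)^3.$$
The cube of a linear form $\ell$ is the limit of $\varepsilon^{-3}(e^{\varepsilon\ell}-1)^3$, which consists of three rank-one terms and a constant. The border rank is thus at most $3N+4$.

### E. Reprise

For generic quadratics, and for the cubic cost just described, the rank is quadratic in $N$ while the border rank is at most linear. No method that also bounds border rank, such as matrix unfolding, could have given these lower bounds.

The upper bounds also bear on the suggestion in [1] that an integer least squares cost might be recovered from samples by low-rank completion. For $N\ge6$, Proposition 1 leaves at least one term to spare within the rank bound $N(N+1)/2$ given there. A spare term can change any single unobserved entry arbitrarily. Unique completion therefore requires a smaller rank bound or additional structure.

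## VI. Conclusions

For generic costs of fixed degree, the model with one term per monomial is minimal up to a constant factor, although parameter counting and border rank both suggest much larger savings. The best possible saving is a factor between roughly $(D+1)/2$ and $D+1$, and it approaches the latter in ratio as $D$ grows. For parity systems with small overlaps, no saving is possible.

Two questions remain open. We have placed the leading constant for generic quadratics between $1/6$ and $1/3$, but have not determined it. Also, our explicit costs of rank $\Omega(N^2)$ are cubic, and we do not have an explicit integer quadratic with this property.
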